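# Support recovery by SGD at the leap time scale: a short proof and a sign condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbe, Boix-Adserà and Misiakiewicz studied projected online SGD on a two-layer network with Gaussian inputs. Their main result states that the first layer finds the support of a Hermite monomial, or of a nested sum of monomials, in $\tilde O(d^{D-1})$ steps, where $D$ is the leap of the target. We give one short proof for both cases. An exact change of scale removes the spherical projection, one martingale bound controls the noise, and the rest is a deterministic doubling argument. For one monomial we obtain the theorem in full. For several monomials we show that the statement as printed is false, because it omits a sign condition on two Hermite coefficients of the activation. We prove it under that condition, and show that the condition is necessary outside one borderline family.

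## 1 Introduction

A network trained by SGD can discover the few input directions on which its target depends. Abbe, Boix-Adserà and Misiakiewicz [ABM23] proposed that the time this takes is governed by one integer, the *leap* of the target. Their main evidence is an analysis of the whole first-layer trajectory, for a single monomial (their Theorem 1) and for nested monomials (their Theorem 2).

The mechanism is simple. Relevant coordinates reinforce one another, while the others hardly move. The proof is much longer than this description. It uses five kinds of stopping times, upper and lower expansions of the projection step, three martingales per coordinate, and a two-sided discrete Bihari–LaSalle inequality. For nested monomials it also controls every group of coordinates during every earlier phase. This suggests a question:

> *Can support recovery be deduced directly from the positivity of the drift, without tracking the trajectory?*

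We show that it can.

### 1.1 Nested monomials and their leap

Fix integers $0=P_0<P_1<\dots<P_L=P$ and $k_1,\dots,k_P\ge1$. With $\mathrm{He}_k$ the $k$-th Hermite polynomial, the target is
$$h_*(z)=\sum_{l=1}^L\prod_{i\le P_l}\mathrm{He}_{k_i}(z_i).$$
The $l$-th monomial brings in the block of coordinates $B_l=\{P_{l-1}+1,\dots,P_l\}$. Put
$$D_l=\sum_{i\in B_l}k_i,\qquad \bar D_l=D_1+\dots+D_l,\qquad \chi_l(w)=\prod_{i\le P_l}w_i^{k_i}.$$
The degree of $h_*$ is $\bar D=\bar D_L$ and its leap is $D=\max_lD_l$. As in [ABM23], every $D_l$ is at least 2. For example, $z_1z_2+z_1z_2z_3z_4z_5$ has degree 5 and leap 3.

### 1.2 Summary of contributions

**A short proof.** The argument rests on three observations.

- **The projection is a scalar.** The spherical correction to the drift and the normalization multiply all small coordinates by a common factor. Dividing by the accumulated factor gives an exact recursion, with no expansion errors.
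- **The irrelevant coordinates determine that scalar.** After rescaling they have no drift, so they stay near their initial values. They carry almost all of the unit norm, so the accumulated factor is close to 1. We never need to add up the effects of the individual projections.
- **The relevant coordinates dominate their accumulated drift.** This lower bound increases with time, and it doubles at regular intervals once the earlier blocks have been found. Later blocks need no attention while they wait, and $D=2$ needs no separate treatment.

**A correction.** Theorem 2 of [ABM23] fails for some admissible activations (Proposition 1). Our Theorem 2 adds the missing hypothesis and keeps the algorithm, the hyperparameters and the conclusions.

### 1.3 Related works

The closest work is [ABM23], and we know of no other proof of its two theorems. From it we keep the reduction to one neuron with positive weights, the computation of the population gradient, and the idea of restarting at the last visit to the clipping level. All three are rederived below. The splitting of online SGD into drift and martingale parts follows [TV19, BGJ21]. In [BGJ21], and in recent analyses such as [RH26], normalization is a third term to be bounded.

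Factoring out a normalization is familiar from the analysis of Oja's algorithm [JJK+16, LWLZ18]. For orthogonal multi-index models, Ren and Lee [RL24] use ratios in which the normalization cancels. They also simplify [BGJ21] by dividing noisy recursions by their accumulated growth factors. Our rescaling is a relative of these devices. Counting doubling times is standard for power-type iterations; see for instance [AL23]. Sign conditions on Hermite coefficients appear, for a different purpose, in [OSSW24].

## 2 Learning the support with SGD

The samples $(x^t,y^t)$ are i.i.d., with $x^t\sim\mathsf N(0,I_d)$ and $y^t=h_*(x_1^t,\dots,x_P^t)+\varepsilon^t$. The noise $\varepsilon^t$ is centered, $K$-sub-Gaussian and independent of $x^t$.

### 2.1 Algorithm

The network at time $t$ is $\hat f^t(x)=\sum_{j\le M}a_j\sigma(\langle w_j^t,x\rangle+b_j)$. Write $\mu_k=\mathbb E\,\sigma^{(k)}(G)$ with $G\sim\mathsf N(0,1)$. We make the assumption of [ABM23] throughout.

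**Assumption 1.** The activation is $\bar D+3$ times differentiable, with $\|\sigma^{(k)}\|_\infty\le K$ for $0\le k\le\bar D+3$ and $|\mu_k|>1/K$ for $0\le k\le\bar D$.

We study the first-layer phase of their Algorithm 1, and drop the neuron index. Each neuron starts from independent $a\sim\mathrm{Unif}\{\pm\kappa\}$, $b\sim\mathrm{Unif}[-\rho,\rho]$ and $w^0\sim\mathrm{Unif}\{\pm d^{-1/2}\}^d$. Only $w$ is trained. The neuron keeps a set $S_t$ of small coordinates, with $S_0=[d]$.

Let $w_S$ denote $w$ with the coordinates outside $S$ set to zero, and let $\Pi_t=I-w^t_{S_t}(w^t_{S_t})^{\mathsf T}$. One step is
$$
\begin{aligned}
\tilde w^{t+1}&=w^t+\eta_1a\,\big(y^t-\hat f^t(x^t)\big)\,\sigma'(\langle w^t,x^t\rangle+b)\,\Pi_tx^t,\\
S_{t+1}&=\{i\in S_t:\ |\tilde w_i^{t+1}|<r\},\\
w_i^{t+1}&=\begin{cases}\tilde w_i^{t+1}/\|\tilde w^{t+1}_{S_{t+1}}\|_2,& i\in S_{t+1},\\ \max\{-\Delta,\min\{\Delta,\tilde w_i^{t+1}\}\},& i\notin S_{t+1}.\end{cases}
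\end{aligned}
$$
If the norm vanishes, we divide by 1 instead.

Given constants $C_*,A>0$ and $d\ge3$, the hyperparameters are
$$
\begin{gathered}
T=\big\lfloor 3A\,d^{D-1}(\log d)^{3A}\big\rfloor,\qquad \eta_1=\frac1{2A\,\kappa\,d^{D/2}(\log d)^{2A}},\qquad \kappa\le d^{-(D+C_*+1)},\\
3A(\log d)^{3A}/\sqrt d\le r<\Delta\le\Delta_0,\qquad \rho\le\Delta .
\end{gathered}\tag{1}
$$
Errors are measured in units of
$$\delta=\frac1{\sqrt d\,\log d}.$$
A neuron is **good** if $a\,\mu_{\bar D_l}\,\chi_l(w^0)>0$ for every $l\in[L]$.

### 2.2 A single monomial

**Theorem 1.** *Let $L=1$. There are $\Delta_0,C>0$ depending only on $\bar D,K$, and for each $C_*>0$ a constant $A_0=A_0(\bar D,K,C_*)$, with the following property. Under (1) with $A\ge A_0$, with probability at least $1-Md^{-C_*}$:*

*(a) Every neuron satisfies $|w_i^t-w_i^0|\le5\delta$ for all $i\in[d]$ and $t\le d^{D-1}$.*

*(b) Every good neuron satisfies $|w_i^T-\mathrm{sign}(w_i^0)\Delta|\le2\delta$ for all $i\le P$.*

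*(c) Every good neuron satisfies $|w_i^T-w_i^0|\le C(r^2/\sqrt d+\delta)$ for all $i>P$, and $\sum_{i>P}(w_i^T)^2=1$.*

This gives Theorem 1 of [ABM23], with $C_0=C_4=3A$, $C_1=2A$ and $C_2=D+C_*+1$ in their notation. There $r$ and $\Delta$ are constants independent of $d$ (see their Appendix C.1). The bound in (c) takes their form $2Cr^2/\sqrt d$ as soon as $\log d\ge r^{-2}$. Since (1) forces $d\ge A^2$, this is automatic if $A\ge e^{1/r^2}$.

### 2.3 Several monomials

**Theorem 2.** *Let $L\ge2$ and suppose that*
$$\mu_{D_1}\,\mu_{D_1+2}>0.\tag{2}$$
*With constants and hyperparameters as in Theorem 1, and $\Delta\ge1/\log d$, conclusions (b) and (c) hold with probability at least $1-Md^{-C_*}$.*

The requirement $\Delta\ge1/\log d$ also follows from $\log d\ge r^{-2}$. So (2) is the only hypothesis added to Theorem 2 of [ABM23]. Theorems 1 and 2 are proved together in Appendix A.

The reason for (2) is as follows. Once a coordinate $i$ leaves $S_t$, the radial part of its gradient is no longer projected away. The first monomial then contributes a drift of about $a\,\mu_{D_1+2}\,\chi_1(w)\,w_i$, even if it does not involve $z_i$. This term appears in Lemma 7 of [ABM23], but the lower bound on the drift stated after that lemma does not account for it. It can dominate.

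**Proposition 1.** *Let $L\ge2$ and $\mu_{D_1}\mu_{D_1+2}<0$. Suppose that either*

*(i) $\bar D\ge D_1+3$, or*

*(ii) $L=2$, $|B_2|=D_2=2$ and $\mu_{D_1+2}\,\mu_{D_1+4}<0$.*

*Fix $\Delta$ small enough in terms of $\sigma,K,\bar D$, and fix $0<r\le\Delta/2$. There is $\epsilon_0>0$ such that, under (1) with $A\ge A_0$ and for all large $d$, with probability at least $1-Md^{-C_*}$ every good neuron has*
$$\max_{i\le P}\big|w_i^T-\mathrm{sign}(w_i^0)\Delta\big|\ge\epsilon_0 .$$
*The same holds for any other $\eta_1$ and $1\le T\le d^D$ with $(\kappa\eta_1)^2T\le d^{-1}(\log d)^{-\bar D-6}$.*

The last sentence covers the small-noise regime in which [ABM23] choose their constants. The proof is in Appendix B.

For a concrete counterexample, take $h_*=z_1z_2+z_1z_2z_3z_4z_5$ and $\sigma(z)=\sin(z+\pi/4)$. Then $|\mu_k|=(2e)^{-1/2}$ and $\mu_{k+2}=-\mu_k$ for all $k$. Assumption 1 holds with $K=3$, each neuron is good with probability $1/4$, and case (i) applies.

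## 3 Discussion

**Scope of the correction.** Suppose that (2) fails and case (i) does not apply. Then $L=2$, and the second monomial is the first multiplied by $\mathrm{He}_2(z_P)$ or by $z_{P-1}z_P$. For $\mathrm{He}_2(z_P)$ there are no good neurons, since $\chi_1(w^0)$ and $\chi_2(w^0)$ have the same sign. For $z_{P-1}z_P$, case (ii) refutes the printed statement, again with the shifted sine. The only instances we leave undecided are those of this last family with $\mu_{D_1+2}\mu_{D_1+4}\ge0$.

**Future work.** We have not revisited the training of the second layer. Corollary 2 of [ABM23] invokes their Theorem 2 and should be re-examined in view of (2). Proposition 1 concerns this particular layerwise algorithm, and is not evidence against the leap conjecture for ordinary SGD.

## Appendix A. Proof of Theorems 1 and 2: alignment with the support

### A.1 Preliminaries

Constants $C,c>0$ and those in $O(\cdot)$ depend only on $\bar D$ and $K$. We take $\Delta_0\le1/8$ small in terms of these. Put $\eta=\kappa\eta_1$. For $A\ge\bar D+6$, (1) gives
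$$T\le d^D,\qquad \eta^2T\le d^{-1}(\log d)^{-\bar D-6},\qquad r\ge3/\sqrt d,\tag{3}$$
$$\eta\le d^{-D/2}(\log d)^{-2},\qquad \eta T\ge d^{D/2-1}(\log d)^{\bar D+3}.\tag{4}$$
The value of $A$ plays no further role. Since $d\ge A_0^2$, we may assume that $d$ is large in terms of $\bar D,K,C_*$. We may also assume $M\le d^{C_*}$, since otherwise there is nothing to prove. Then $|\hat f^t|\le KM\kappa\le Kd^{-D-1}$.

**One neuron.** Condition on the initialization and fix a neuron. By a union bound, it suffices to treat it with failure probability $d^{-C_*}$. Let $\mathcal F_t$ be generated by the samples before time $t$, and set $\zeta_l=\mathrm{sign}(a\chi_l(w^0))$. The neuron is good when $\zeta_l\mu_{\bar D_l}>0$ for all $l$.

Whenever $w_i^0<0$, reverse the $i$-th axis for all inputs and weights. This preserves the input law and commutes with the algorithm. By the parity of Hermite polynomials, in the new coordinates
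$$w^0=d^{-1/2}(1,\dots,1),\qquad \mathrm{sign}(a)\,\mathbb E[y\mid x]=\sum_l\zeta_l\prod_{i\le P_l}\mathrm{He}_{k_i}(x_i).$$

**The drift.** Define
$$\phi_l(w)=\zeta_l\,\mathbb E\,\sigma^{(\bar D_l)}(\langle w,x\rangle+b),\qquad \psi_l(w)=\zeta_l\,\mathbb E\,\sigma^{(\bar D_l+2)}(\langle w,x\rangle+b).$$
Both are bounded by $K$. Gaussian integration by parts, $\mathbb E[\mathrm{He}_k(G)f(G)]=\mathbb Ef^{(k)}(G)$, gives
$$\mathrm{sign}(a)\,\mathbb E[y\,\sigma(\langle w,x\rangle+b)]=\sum_l\phi_l\chi_l,\qquad \nabla\phi_l=\psi_l\,w .$$
The gradient of this correlation is therefore $q+\nu w$, where
$$q=\sum_l\phi_l\nabla\chi_l,\qquad \nu=\sum_l\psi_l\chi_l .$$
Note that $q_i=0$ for $i>P$.

Since $\|w^t_{S_t}\|_2\in\{0,1\}$, the matrix $\Pi_t$ is an orthogonal projection and $\Pi_tw^t=w^t-w^t_{S_t}$. The update can thus be written
$$\tilde w_i^{t+1}=\alpha_i^tw_i^t+\eta\,(p_i^t+\xi_i^t),\tag{5}$$
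where, with $q$ and $\nu$ evaluated at $w^t$,
$$(\alpha_i^t,\ p_i^t)=\begin{cases}\big(1-\eta\langle w^t_{S_t},q\rangle,\ \ q_i\big),&i\in S_t,\\ \big(1,\ \ q_i+\nu w_i^t\big),&i\notin S_t.\end{cases}$$
The noise is
$$\xi^t=\big(y^tg^t-\mathbb E[y^tg^t\mid\mathcal F_t]\big)-\hat f^t(x^t)\,g^t,\qquad g^t=\mathrm{sign}(a)\,\sigma'(\langle w^t,x^t\rangle+b)\,\Pi_tx^t.$$
We always have $\|w^t\|_\infty\le1$. Hence $|p_i^t|\le C$ and $|\alpha_i^t-1|\le C\eta\le0.01$.

**The change of scale.** Let $N_i^t$ be the number by which the algorithm divides $\tilde w_i^{t+1}$, with $N_i^t=1$ for $i\notin S_{t+1}$. Define
$$\lambda_i^t=\prod_{s<t}\frac{\alpha_i^s}{N_i^s},\qquad \gamma_i^t=\frac1{\alpha_i^t\lambda_i^t},\qquad u_i^t=\frac1{\sqrt d}+\eta\sum_{s<t}\gamma_i^s\,(p_i^s+\xi_i^s).$$
Both $\lambda_i^t$ and $\gamma_i^t$ are positive and $\mathcal F_t$-measurable. All $i\in S_t$ share one value $\lambda_i^t=\lambda^t$. If $i\in S_s\setminus S_{s+1}$, its scale is frozen at $\lambda_i^t=\alpha_i^s\lambda^s$ for all $t>s$.

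Multiplying (5) by $\gamma_i^t$ gives
$$\gamma_i^t\,\tilde w_i^{t+1}=w_i^t/\lambda_i^t+u_i^{t+1}-u_i^t .$$
The left side equals $w_i^{t+1}/\lambda_i^{t+1}$ unless the coordinate is clipped. In particular,
$$w_i^t=\lambda^tu_i^t\quad\text{and}\quad\tilde w_i^{t+1}=\alpha_i^t\lambda^tu_i^{t+1}\qquad\text{for }i\in S_t.\tag{6}$$

Say that $i$ is **capped** at time $t$ if $\tilde w_i^t>\Delta$. In that case $i\notin S_t$ and $w_i^t=\Delta$. Clipping at $-\Delta$ can only increase a coordinate, so
$$\frac{w_i^t}{\lambda_i^t}\ge\frac{w_i^s}{\lambda_i^s}+u_i^t-u_i^s\qquad\text{if $i$ is not capped at any time in }(s,t].\tag{7}$$

### A.2 Bounding the noise, the scale and the drift

The first lemma is the only probabilistic step. It uses two classical inequalities for $L^m$ norms, $m\ge2$.

- Martingale differences satisfy $\|\sum X_s\|_m\le(m-1)\|(\sum X_s^2)^{1/2}\|_m$ [Bur88]. By Minkowski's inequality, this is at most $m(\sum\|X_s\|_m^2)^{1/2}$.
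- A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_m\le(m-1)^{k/2}\|f\|_2$ [Jan97, Chapter 5].

**Lemma 1 (Noise).** *With probability at least $1-d^{-C_*}$,*
$$\Big|\eta\sum_{s\le\tau<t}\min(\gamma_i^\tau,2)\,\xi_i^\tau\Big|\le\delta\qquad\text{for all }i\in[d]\text{ and }0\le s<t\le T.\tag{8}$$

*Proof.* Given $\mathcal F_\tau$, the variable $(\Pi_\tau x^\tau)_i$ is a centered Gaussian of variance at most 1. So $\|g_i^\tau\|_{2m}\le C\sqrt m$. Also $\|y^\tau\|_{2m}\le Cm^{\bar D/2}$. The first part of $\xi_i^\tau$ is therefore a martingale difference with $L^m$ norm at most $Cm^{(\bar D+1)/2}$. The second part has norm at most $Cd^{-D-1}\sqrt m$.

The weights are bounded and $\mathcal F_\tau$-measurable. So the sum $Z$ in (8) satisfies
$$\|Z\|_m\le C\eta\sqrt T\,m^{(\bar D+3)/2}+C\eta Td^{-D-1}\sqrt m\le C\eta\sqrt T\,m^{(\bar D+3)/2}.$$
Take $m=(C_*+2D+1)\log d$. By (3), $\|Z\|_m\le\delta/e$ for large $d$, and Markov's inequality gives $\mathbb P(|Z|>\delta)\le e^{-m}$. There are at most $d^{2D+1}$ triples $(i,s,t)$. ∎

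From now on we assume (8), and the argument is deterministic.

**Lemma 2 (Scale).** *For every $t\le T$:*

1. *$S_t$ contains every $i>P$, and $|u_i^t-d^{-1/2}|\le\delta$ for these $i$.*
2. *$|w_i^t|\le4r/3$ for all $i\in S_t$.*
3. *$|\lambda^t-1|\le C(r^2+1/\log d)\le0.1$.*

*Consequently $\lambda_i^t,\gamma_i^t\in[1/2,2]$ for all $i\in[d]$ and $t\le T$, and (8) holds with weights $\gamma_i^\tau$.*

*Proof.* The claims hold at time 0. Suppose they hold up to time $t<T$. By item 3 and $|\alpha_i^s-1|\le0.01$, all $\lambda_i^s$ and $\gamma_i^s$ with $s\le t$ lie in $[1/2,2]$. So the truncation in (8) is inactive for $\tau\le t$.

For $i>P$ we have $p_i^s=0$ for all $s\le t$, hence $|u_i^{t+1}-d^{-1/2}|\le\delta$. By (6),
$$0.8/\sqrt d\le\tilde w_i^{t+1}\le1.2/\sqrt d<r.$$
This proves item 1. It also gives $\|\tilde w^{t+1}_{S_{t+1}}\|_2\ge0.8\sqrt{1-P/d}\ge3/4$, which proves item 2. Finally, by (6) the unit-norm constraint reads
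$$1=\sum_{i\in S_{t+1}\cap[P]}(w_i^{t+1})^2+(\lambda^{t+1})^2\sum_{i>P}(u_i^{t+1})^2=O(r^2)+(\lambda^{t+1})^2\big(1+O(1/\log d)\big).$$
This proves item 3, with a constant that does not depend on $t$. ∎

It follows that $\|w^t\|_\infty\le2\Delta$ and $1\le\|w^t\|_2\le1+P\Delta^2$. Now $\langle w,x\rangle$ has the law of $\|w\|_2G$, the bias satisfies $|b|\le\Delta$, and $\sigma^{(k)}$ is $K$-Lipschitz for $k\le\bar D+2$. Therefore
$$\phi_l(w^t)=\zeta_l\mu_{\bar D_l}+O(\Delta),\qquad \psi_l(w^t)=\zeta_l\mu_{\bar D_l+2}+O(\Delta).\tag{9}$$

**Lemma 3 (Drift).** *Let the neuron be good, and assume (2) if $L\ge2$. If $t\le T$ and $w_1^t,\dots,w_P^t>0$, then*
$$p_i^t\ge\frac{\chi_l(w^t)}{4K\,w_i^t}>0\qquad\text{for all }l\in[L]\text{ and }i\in B_l.$$

*Proof.* By (9), every $\phi_{l'}$ is at least $1/(2K)$. If $i\in S_t$, then $p_i^t=\sum_{l'\ge l}k_i\phi_{l'}\chi_{l'}/w_i$ and the claim follows. If $i\notin S_t$, then
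$$p_i^t=\sum_{l'\ge l}\big(k_i\phi_{l'}+w_i^2\psi_{l'}\big)\frac{\chi_{l'}}{w_i}+w_i\sum_{l'<l}\psi_{l'}\chi_{l'} .$$
Each bracket is at least $1/(2K)-K\Delta^2\ge1/(4K)$. The last sum is empty if $l=1$.

If $l\ge2$, the last sum equals $\chi_1\,(\zeta_1\mu_{D_1+2}+O(\Delta))$, because $\chi_{l'}\le4\Delta^2\chi_1$ for $l'\ge2$. Goodness and (2) give $\zeta_1\mu_{D_1+2}=|\mu_{D_1+2}|$, which exceeds $1/K$ since $D_1+2\le\bar D$. So this sum is positive. ∎

### A.3 Proof of the theorems

In Steps 1–3 the neuron is good.

**Step 1: An increasing lower bound.** For $i\le P$ put
$$V_i^t=\frac14\Big(\frac1{\sqrt d}+\eta\sum_{s<t}p_i^s\Big).$$
We claim that for all $i\le P$ and $t\le T$, we have $p_i^t>0$ and
$$\begin{cases}w_i^t\ge V_i^t&\text{if $i$ has not been capped by time }t,\\ \Delta-2\delta\le w_i^t\le\Delta&\text{otherwise.}\end{cases}\tag{10}$$

Suppose the claim holds at all times before $t$. In the first case, (7), (8) and Lemma 2 give
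$$w_i^t\ge\lambda_i^tu_i^t\ge\frac12\Big(\frac1{\sqrt d}-\delta+\frac\eta2\sum_{s<t}p_i^s\Big)\ge V_i^t>0 .$$
In the second case, let $s\le t$ be the last time at which $i$ was capped. Then $w_i^s=\Delta$, $\lambda_i^t=\lambda_i^s\le2$ and $u_i^t-u_i^s\ge-\delta$. So (7) gives $w_i^t\ge\Delta-2\delta\ge\Delta/2$. Also $w_i^t\le\Delta$, because $i\notin S_t$.

Thus $w_1^t,\dots,w_P^t$ are positive, and Lemma 3 gives $p_i^t>0$. This proves the claim. In particular, $V_i^t$ increases with $t$.

**Step 2: Doubling.** Let $J=\lceil\log d\rceil$ and $n=\lfloor T/(LJ)\rfloor$. By (4),
$$\eta n\ge c\,d^{D/2-1}(\log d)^{\bar D+2}.$$
We show by induction on $l$ that every $i\le P_l$ has been capped by time $lJn$. There is nothing to prove for $l=0$.

Let $(l-1)Jn\le s\le T-n$. Suppose that $V_i^s\ge\theta$ for all $i\in B_l$, where $1/(4\sqrt d)\le\theta\le2\Delta$. By (10), from time $s$ on, the coordinates in $[P_{l-1}]$ are at least $\Delta/2$ and those in $B_l$ are at least $\theta/4$. For $i\in B_l$ and $s\le t\le T$, Lemma 3 gives
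$$p_i^t\ge\frac1{4K}\Big(\frac\Delta2\Big)^{\bar D_{l-1}}\Big(\frac\theta4\Big)^{D_l-1}\ge c\,\theta\,d^{1-D/2}(\log d)^{-\bar D}.$$
Here $\bar D_0=0$. We used $2\le D_l\le D$, and $\Delta\ge1/\log d$ when $l\ge2$. Hence
$$V_i^{s+n}\ge\theta+c\,\theta(\log d)^2\ge2\theta\qquad\text{for all }i\in B_l.$$

Start from $s=(l-1)Jn$ and $\theta=1/(4\sqrt d)$, and repeat until $\theta>2\Delta$. Since $2^J>\sqrt d$ and $\Delta\le1/8$, this takes at most $J$ rounds. So at time $lJn$ we have $V_i>2\Delta\ge w_i$ for all $i\in B_l$. By (10), these coordinates have all been capped.

**Step 3: Parts (b) and (c).** Every $i\le P$ has been capped by time $LJn\le T$, so (10) gives (b). By Lemma 2, $S_T=\{P+1,\dots,d\}$, and hence $\sum_{i>P}(w_i^T)^2=1$. For $i>P$, (6) and Lemma 2 give
$$w_i^T=\lambda^Tu_i^T=d^{-1/2}+O\big(r^2/\sqrt d+\delta\big).$$
This proves (c), and completes the proof of Theorem 2.

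**Step 4: Part (a).** Let $L=1$ and let the neuron be arbitrary. We show by induction on $t\le d^{D-1}$ that
$$S_t=[d]\qquad\text{and}\qquad|u_i^t-d^{-1/2}|\le2\delta\ \text{ for all }i.$$
By (6), these two statements imply $w^t=u^t/\|u^t\|_2$ with $\big|\|u^t\|_2-1\big|\le2/\log d$. Hence they imply $|w_i^t-d^{-1/2}|\le5\delta$, which is (a).

They hold at time 0. If they hold at all times $s<t$, then $|p_i^s|\le Cd^{-(D-1)/2}$ at those times. By (8) and (4),
$$|u_i^t-d^{-1/2}|\le\delta+C\eta\,d^{D-1}d^{-(D-1)/2}\le\delta+\frac C{\sqrt d\,(\log d)^2}\le2\delta .$$
Then (6) gives $|\tilde w_i^t|\le2|u_i^t|<r$, so $S_t=[d]$. This completes the proof of Theorem 1. ∎

## Appendix B. Proof of Proposition 1: necessity of the sign condition

Lemmas 1 and 2 and equation (9) use neither (2) nor (4), so they remain available. Fix a good neuron and assume (8). Now $\zeta_1\mu_{D_1+2}<-1/K$.

Let $Q=(3\Delta/4,\Delta]^P$. By Lemma 2, coordinates in $S_t$ are at most $4r/3\le2\Delta/3$. So any coordinate above $3\Delta/4$ lies outside $S_t$ and is at most $\Delta$.

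**Step 1: The last block drifts downward in $Q$.** We claim that there is $\omega>0$, independent of $d$, such that
$$\sum_{i\in B_L}p_i^t\le-\omega\qquad\text{whenever }(w_1^t,\dots,w_P^t)\in Q.\tag{11}$$

In case (i), for $i\in B_L$ we have $\chi_L/w_i^2\le\chi_1\Delta^3/(3\Delta/4)^2\le2\Delta\chi_1$. By (9),
$$p_i^t=w_i\Big(k_i\phi_L\frac{\chi_L}{w_i^2}+\nu\Big)=w_i\chi_1\big(\zeta_1\mu_{D_1+2}+O(\Delta)\big)\le-\frac{(3\Delta/4)^{D_1+1}}{2K}.$$

In case (ii), $\bar D_2=D_1+2$ and goodness forces $\zeta_2=-\zeta_1$. So $\psi_1=-\phi_2$ identically. Since $\chi_2=\chi_1w_{P-1}w_P$,
$$p_{P-1}^t+p_P^t=(w_{P-1}+w_P)(\phi_2\chi_1+\psi_1\chi_1+\psi_2\chi_2)=(w_{P-1}+w_P)\,\psi_2\chi_2 .$$
By (9), $\psi_2=-|\mu_{D_1+4}|+O(\Delta)$. This gives (11) for small $\Delta$.

**Step 2: The trajectory cannot cross $Q$.** Let $\epsilon_0\le\Delta/16$, and suppose that $w_i^T>\Delta-\epsilon_0$ for all $i\le P$. Let $s$ be the earliest time such that $(w_1^t,\dots,w_P^t)\in Q$ for all $t\in[s,T]$. Then $s\ge1$.

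For $i\le P$ and $t\in[s,T]$, we have $w_i^t\le\tilde w_i^t$ and $\alpha_i^t=1$, and the weight $\gamma_i^t\ge1/2$ does not depend on $t$. So (5) and (8) give
$$w_i^T\le w_i^s+\eta\sum_{s\le t<T}p_i^t+2\delta .\tag{12}$$

By the choice of $s$, some $i\le P$ has $w_i^{s-1}\le3\Delta/4$. Applying (5) and (8) to a single step gives $w_i^s\le3\Delta/4+C\eta+2\delta$. Since $w_i^T\ge15\Delta/16$ and $|p_i^t|\le C$, (12) forces $\eta(T-s)\ge c\Delta$ for large $d$.

Now sum (12) over $B_L$ and use (11):
$$|B_L|(\Delta-\epsilon_0)\le|B_L|(\Delta+2\delta)-c\Delta\omega .$$
For $\epsilon_0=\min\{\Delta/16,\ c\Delta\omega/(2P)\}$ and large $d$, this is a contradiction. ∎
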